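# The Optimal Communication Exponent for Block Optimality in Federated Sparse Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent analyses of federated sparse orthogonal nonnegative matrix factorization (ONMF) give bounds that decay like $1/T$ in the number $T$ of communication rounds. We determine how far this exponent can be improved for the *block gap*, the decrease available from re-optimizing each factor exactly. We consider normalized nonnegative data with any number of features and allow unlimited computation. For every $c>0$ and all small $\varepsilon$, a randomized protocol must upload $\varepsilon^{-2/3+c}$ bits to reach gap $\varepsilon$. This holds at rank two, with at most $\varepsilon^{-c}$ clients and samples and a regularization weight of at most $\sqrt\varepsilon$. Conversely, sketching followed by alternating minimization reaches gap $\widetilde O(r\sqrt n\,T^{-3/2})$ at rank $r$ with $n$ samples, using messages the size of the shared matrix. Thus $3/2$ is the optimal exponent among bounds whose constants are polynomial in the rank and the numbers of clients and samples. The lower bound concerns the block gap, and we make no claim about the normal-cone residual.

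## 1 Introduction

Orthogonal nonnegative matrix factorization approximates $X\in\mathbb R_+^{d\times n}$ by $UV$, where $V\in\mathbb R_+^{r\times n}$ and $U$ lies in
$$\mathcal O_d=\{U\in\mathbb R_+^{d\times r}:U^\top U=I\}.$$
The columns of such a $U$ have disjoint supports, so ONMF clusters the rows of $X$ [1, 2].

### 1.1 Federated Setting

Zhu, Xiu, Xiong and Liu [3] consider $m$ clients that hold different features of the same $n$ samples. Client $p$ has $X_p\in\mathbb R_+^{d_p\times n}$, and the problem is
$$\min_{U_p\in\mathcal O_{d_p},\ V\ge0}\ F(U,V)=\frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}.\tag{1}$$
An instance is *normalized* if every $\|X_p\|_F\le1$. The numbers $d_p\ge r$ are unrestricted. We measure a feasible pair by its block gap
$$\operatorname{Gap}(U,V)=\Big[F(U,V)-\min_{U'}F(U',V)\Big]+\Big[F(U,V)-\min_{V'}F(U,V')\Big],\tag{2}$$
where the minima are over feasible blocks. The gap vanishes exactly when alternating minimization has nothing to gain in either block.

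In a *protocol*, the clients exchange bits with a server. All parties have shared randomness and unlimited computing power. At the end the server outputs $V$ and client $p$ outputs $U_p$.

### 1.2 Overview of Related Works

Wang and Chang [4] prove sublinear rates for federated matrix factorization with convex constraints. For (1), the analysis in [3] bounds an averaged residual by $O(1/T)$ plus an error term. It assumes that the proximal subproblem for $U_p$ is solved globally. With proximal weight $\rho_1$, this leaves each client within $r\rho_1$ of its best response.

The residual in [3] uses the normal cone of $\mathcal O_{d_p}$. Near a matrix without zero rows, all feasible matrices have the same support, so that residual cannot detect a feature in the wrong cluster. The gap (2) can, which is why we use it. Exact alternating minimization reaches gap $O(1/T)$ by the usual telescoping argument.

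Lower bounds for stationary points [5] and for distributed optimization [6] use specially designed objectives and restrict either the oracle or the updates. Babichenko, Dobzinski and Nisan [7] prove unrestricted communication lower bounds for exact local search with arbitrary potentials, building on the pebbling problem of [8]. For Euclidean clustering, exact local search is PLS-complete [9], and the communication needed for coresets is essentially known [10]. These results do not give the cost of approximate block optimality for normalized data. This leaves the question whether some protocol beats the rate $1/T$ on (1), and by how much.

Our proof borrows several tools: the lifting theorem of [11], the Fourier and hinge representations of Barron [12] and Breiman [13], and auxiliary variables for network gates [14]. We also follow [7] in starting from a pebbling-type problem, and we use the geometrically decreasing weights familiar from PLS reductions [15].

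### 1.3 Our Contributions

1. **(Lower bound)** Reaching gap $\varepsilon$ requires $\varepsilon^{-2/3+c}$ bits, already for $r=2$, $m,n\le\varepsilon^{-c}$ and $\mu\le\sqrt\varepsilon$ (Theorem 1). The bound covers any number of local updates, any drift correction and any encoding of messages.

2. **(Matching rate)** For all $m,n,r$ and $\mu\ge0$, a deterministic protocol reaches gap $\widetilde O(r\sqrt n\,T^{-3/2})$ on normalized data (Theorem 2). It is efficient in communication, but not in computation.

3. **(Clients as lookup tables)** The main construction makes one ONMF client answer queries to a private table through the shared matrix (Lemma 4). It relies on each client having its own orthogonality constraint.

### 1.4 Organization

Section 2 collects preliminaries. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 concludes. Lemmas 2–6 are proved in Appendices A–E.

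## 2 Notations and Preliminaries

### 2.1 Notations

We write $Y_p=U_p^\top X_p$. The rows of $V$ and $Y$ are the vectors $v_j$ and $y_j$. The matrix $X_S$ is $X$ with the rows outside $S$ set to zero. The Euclidean ball of radius $R$ is $\mathbb B_R$. The letter $C$ and the notation $O(\cdot)$ hide absolute constants. We use
$$\operatorname{hub}(u)=\tfrac12\int_{-1}^1|u-b|\,db,\qquad \operatorname{ex}(u)=u-\operatorname{hub}'(u).$$
Here $\operatorname{hub}'$ clips $u$ to $[-1,1]$, and $\operatorname{ex}(u)$ is the excess beyond that interval. On vectors it acts entrywise.

### 2.2 Preliminaries

Let $\bar Y=\frac1m\sum_pY_p$. Orthogonality gives
$$F(U,V)=\text{const}+\|V\|_F^2-2\langle\bar Y,V\rangle+\mu\|V\|_{2,1}.\tag{3}$$
For $V\ge0$, define
$$\sigma_X(V)=\max_{U\in\mathcal O_d}\langle U^\top X,V\rangle=\max_{S_1,\dots,S_r}\sum_j\|X_{S_j}v_j\|,$$
where the $S_j$ partition the rows into nonempty sets. The *regret* of $U$ is $\sigma_X(V)-\langle U^\top X,V\rangle$. Suppose that each column $U_{\cdot j}$ is supported in $S_j$, and put $t_j=\|X_{S_j}v_j\|$. If $t_j>0$, then
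$$\tfrac{t_j}2\big\|U_{\cdot j}-X_{S_j}v_j/t_j\big\|^2=t_j-\langle U_{\cdot j},Xv_j\rangle\le\text{regret}.\tag{4}$$

Call a feasible pair a *$\delta$-equilibrium* if $\|V-\sum_pY_p\|_F\le\delta$ and the regrets of the clients sum to at most $\delta^2$.

**Lemma 1.** *Let $r=2$ and $\mu\le\sqrt\varepsilon$. If $(U,V)$ has gap at most $\varepsilon$ for the data $X_p/Z$, then $(U,mZV)$ is a $2mZ\sqrt\varepsilon$-equilibrium for the data $X_p$.*

*Proof.* Work first with the data $X_p/Z$. By strong convexity, $V$ is within $\sqrt\varepsilon$ of the minimizer of (3). That minimizer moves each row of $\bar Y$ by at most $\mu/2$. The first bracket in (2) is $2/m$ times the total regret. Rescaling gives the claim. ∎

**Example 1.** Let $r=2$ and $w=(v_1-v_2)/2$. Suppose a client has only two rows, $\bar a+a$ and $\bar a-a$. Its matrix $U_p$ is a permutation, so it chooses a sign $s$, and $Y_p$ has rows $\bar a\pm sa$. Its regret is $2(|\langle a,w\rangle|-s\langle a,w\rangle)$.

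Such clients will represent *hinge sums* $\psi(x)=\sum_i|\ell_i(x)|$, where $\ell_i(x)=\langle a_i,x\rangle+b_i$. The *slack* of signs $s_i$ at $x$ is $\sum_i(|\ell_i(x)|-s_i\ell_i(x))$.

A function $G$ has *cost* at most $B$ on $\mathbb B_R$ if it can be written there as
$$G(x)=\text{const}+\int\varphi_t(\langle\theta_t,x\rangle)\,d\nu(t),\qquad \|\theta_t\|=1,\qquad \int\sup_{|u|\le R}(|\varphi_t'|+|\varphi_t''|)\,d\nu\le B.$$
If $G(x)=\int e^{i\langle\omega,x\rangle}d\widehat G(\omega)$, its cost is at most $\|G\|_{\mathcal F}=\int(1+\|\omega\|)^2d|\widehat G|$. This norm is submultiplicative.

**Lemma 2.** *Let $R\ge1$ and $\mathbb B_R\subset\mathbb R^{n'}$.*

*(a) Let $G$ have cost at most $B$, and let $0<\eta<1$. Up to an additive constant, $\frac B2\|x\|^2-G(x)$ is within $\eta B$ of a hinge sum on $\mathbb B_R$. The sum has $O(n'^2R^4/\eta^2)$ terms, with $\sum\|a_i\|=O(n'RB)$ and $|b_i|\le R\|a_i\|$.*

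*(b) Let a hinge sum be within $\eta\le B$ of $\Psi+\mathrm{const}$ on $\mathbb B_R$, where $\nabla\Psi$ is $B$-Lipschitz. If the signs $s_i$ have slack at most $\eta$ at $x\in\mathbb B_{R-1}$, then $\|\sum s_ia_i-\nabla\Psi(x)\|\le4\sqrt{B\eta}$.*

## 3 A Communication Lower Bound

Throughout this section $r=2$. Fix a large integer $k$. Let $L$ be a power of two that is large in terms of $k$, and put $N=L^k=2^q$. We use parameters
$$L\ll\Lambda\ll W\ll K\ll J\ll N,$$
each at least a sufficiently large absolute power of its predecessor. Thus $\Lambda,W,K,J$ are powers of $L$ whose exponents do not depend on $k$, and $J\ll N$ holds because $k$ is large. An exponent in $L^C$ or $W^C$ never depends on parameters further to the right. The notation $o(1)$ refers to $L\to\infty$. Set
$$h_j=N^{-1/2}J^{-1}(600L)^{1-j}\quad(1\le j\le k),\qquad \delta^2=N^{-3/2}J^{-2}.\tag{5}$$
Then $h_j\ge N^{-3/2}J^{-1}$, so $\delta^2\le h_j/J$ for all $j$.

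We construct instances in which every $\delta$-equilibrium solves a problem that needs $\Omega(N)$ bits of communication. The instances have $k$ levels, and level $j$ acts on the objective at scale $h_j$.

### 3.1 A two-party search problem

Consider the $L$-ary tree whose nodes of depth $j\le k$ are the tuples in $[L]^j$. Each node of depth $j\ge1$ has a *share* of $(k-j+1)\log_2L$ bits. The *address* of an internal node is the XOR of its children's shares. A leaf has the empty address.

For $1\le j\le k$, the table of level $j$ has one cell for each pair of a depth-$j$ node and a possible address. There are $N$ such cells, which we identify with the vertices of $\{\pm1\}^q$. The cell of a node at its true address is *marked*: it holds a 1 followed by the node's share. All other cells hold zeros. The task is to output the address of the root.

Write each bit of each table as the inner product modulo 2 of two strings of length $Cq$. One string goes to Alice and the other to Bob. After padding, their inputs are maps
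$$\alpha_j^A,\alpha_j^B:\{\pm1\}^q\to\{\pm\tfrac12\}^P,\qquad P=O(q^2).$$

**Lemma 3.** *A public-coin protocol that finds the root address with probability at least $2/3$ on all such inputs uses $\Omega(N)$ bits.*

### 3.2 Storing a table at a client

Let $D=1+q+P$, which is polylogarithmic in $L$. A *device* is a client supported on its own block of $D+1$ samples. On this block, let $\mathbf e$ be the positive constant unit vector and $\Pi$ the projection onto $\mathbf e^\perp$. Identify $\mathbf e^\perp$ isometrically with $\mathbb R\times\mathbb R^q\times\mathbb R^P$. For $a\perp\mathbf e$, the vector $c\mathbf e+a$ is nonnegative whenever $L\|a\|\le c$.

Given a scale $\rho$, the *state* $x$ of the device and its sign $\varsigma$ are defined by
$$\rho x=\Pi(v_1-v_2)/2,\qquad \varsigma=\operatorname{sign}x_0,\qquad \varsigma x=(|x_0|,x^{\rm ad},x^{\rm val}).$$
The next lemma says that a weak force can steer the address $x^{\rm ad}$, while even a much stronger force cannot make the value $x^{\rm val}$ disagree with the table.

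**Lemma 4.** *For each $h\in\{h_1,\dots,h_k\}$ there are $\rho\ge\sqrt h$ and $A_1,A_2\in[0,C]$ such that every table $\alpha:\{\pm1\}^q\to\{\pm\frac12\}^P$ has a device $X\ge0$, with $\|X\|_F\le2$, with the following properties. Suppose that $U$ has regret at most $\delta^2$ at $V\ge0$, and that on the block*
$$\|v_1-y_1-(A_1+\gamma)\mathbf e-\Phi\|\le\delta,\qquad\|v_2-y_2-(A_2+\gamma)\mathbf e+\Phi\|\le\delta,\tag{6}$$
*where $\Phi\perp\mathbf e$ and $\|\Phi\|\le\gamma\le Kh/\rho$. Then:*

*(a) $W/2\le|x_0|\le2W$ and $\|(x^{\rm ad},x^{\rm val})\|<L$.*

*Suppose in addition that $\rho\Phi=Bx+\varsigma f$, with $0\le B\le Kh$ and $\|f\|\le\Lambda h$. Then, for every $z\in\{\pm1\}^q$:*

*(b) if $\|x^{\rm ad}-z\|_\infty\le1/L$, then $\|x^{\rm val}-\alpha(z)\|_\infty\le1/4$;*

*(c) if $\|f-\frac h\Lambda(0,z,0)\|\le h/\Lambda^2$, then $\|x^{\rm ad}-z\|_\infty\le1/(2L)$.*

### 3.3 Coupling the clients

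Level $j$ has $L$ *slots*. Slot $(j,i)$ consists of a real *flag* $\pi_{j,i}$ and two devices with $h=h_j$, storing $\alpha_j^A$ and $\alpha_j^B$. Their states are $x^A_{j,i}$ and $x^B_{j,i}$. The *cursor* $i_j$ is the first $i$ with $\pi_{j,i}<0$, or $L$ if there is none. Slot $(j,i)$ is meant to find the marked cell of the node $(i_1,\dots,i_{j-1},i)$.

Fix a smooth function $\operatorname{sg}:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}u$ for $|u|\ge1/8$. To *smooth* a threshold circuit with integer weights and half-integer thresholds, apply $\operatorname{sg}$ to its inputs and use $\operatorname{sg}$ in its gates. The smoothed circuit is exact when all inputs exceed $1/8$ in absolute value. Cursors, equality tests and parities have threshold circuits of absolute constant depth and size $L^C$. Hence so do all the Boolean functions below.

Fix also a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$. The *test* of slot $(j,i)$ is
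$$H_{j,i}=\chi\Big(\sum_{l<j}\sum_{i'}\chi(|\pi_{l,i'}|)\Big)\cdot\chi\Big(\sum_u\big[1-\chi\big(L\,\big||u|-1\big|\big)\big]\Big)\cdot M_{j,i}.\tag{7}$$
Here $u$ runs over the $2q$ address coordinates of the slot. The factor $M_{j,i}\in[0,1]$ is a smoothed circuit whose inputs are the flags of levels $l<j$ and the slot's addresses and values. It accepts when the two addresses name the same cell, that cell belongs to $(i_1,\dots,i_{j-1},i)$, and the two values decode to a marked cell.

The *guide* of level $j$ is
$$\Gamma_j=\Omega_{j+1}\sum_{i=1}^L\big\langle\tau_j,\ x^{A,\rm ad}_{j,i}+x^{B,\rm ad}_{j,i}\big\rangle.$$
The factor $\Omega_{j+1}\in[0,1]$ is the smoothed indicator that all flags of level $j+1$ are positive, with $\Omega_{k+1}=1$. The smoothed circuit $\tau_j\in[-1,1]^q$ names a cell of the node $(i_1,\dots,i_j)$. The address of this cell is the XOR of the $L$ shares decoded from the values at level $j+1$, and is empty if $j=k$.

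For switches $\xi_{j,i}\in\{0,1\}$, define
$$E^\xi=\sum_{j=1}^kh_j\Big[\sum_{i=1}^L\Big(\tfrac12\pi_{j,i}+\xi_{j,i}\,(2-\pi_{j,i}-4H_{j,i})\Big)-\frac{\Gamma_j}\Lambda\Big].\tag{8}$$
On the region given by Lemma 4(a), the gradients of $H_{j,i}$ and $\Gamma_j$ have norm at most $L^C$.

**Lemma 5.** *The devices can be completed, by clients that do not depend on the tables, to an instance with $m,n\le J^3$ and $\|X_p\|_F\le L$. In every $\delta$-equilibrium of this instance, the flags and states can be read from $V$ alone, and there is a $\xi$ such that:*

*(i) $\xi_{j,i}=H_{j,i}$ whenever $H_{j,i}\in\{0,1\}$;*

*(ii) if $|\partial E^\xi/\partial\pi_{j,i}|\ge h_j/4$, then $|\pi_{j,i}|>1$ and $\pi_{j,i}$ has the sign opposite to this derivative;*

*(iii) each device of level $j$ satisfies (6) and the additional hypothesis of Lemma 4, with $\|\varsigma f+\nabla_xE^\xi\|\le h_j/\Lambda^2$.*

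### 3.4 Lower Bound Analysis

**Theorem 1.** *For every $c>0$ and all sufficiently small $\varepsilon$, there are $m,n\le\varepsilon^{-c}$ with the following property. Let $r=2$ and $0\le\mu\le\sqrt\varepsilon$. Suppose a randomized protocol reaches $\operatorname{Gap}\le\varepsilon$ with probability at least $2/3$ on every normalized instance with these parameters. Then its clients upload at least $\varepsilon^{-2/3+c}$ bits in total in the worst case.*

*Proof.* Consider a $\delta$-equilibrium of the instance in Lemma 5. There are four steps.

**Step 1: Each flag agrees with its switch.** The terms of (8) in which $\pi_{l,i}$ appears explicitly have derivative $h_l(\frac12-\xi_{l,i})$.

The flag also enters the tests of levels $j>l$. Where the first factor of (7) is positive, all its flags exceed $\frac12$ in absolute value, so the circuit factor is locally constant in them. Each test therefore has partial derivative at most $9$ in absolute value. The tests contribute at most $36L\sum_{j>l}h_j\le h_l/8$.

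Finally, the flag enters the guides of levels $j\ge l-1$. These contribute at most $L^Ch_l/\Lambda\le h_l/8$. By Lemma 5(ii), $\pi_{l,i}>1$ if $\xi_{l,i}=1$, and $\pi_{l,i}<-1$ otherwise.

**Step 2: An active slot holds the correct share.** Suppose $\xi_{j,i}=1$. Then $H_{j,i}>0$ by Lemma 5(i), so both addresses are within $1/L$ of vertices. By Lemma 4(b), the values have the signs of the corresponding table entries and absolute value at least $1/4$. Thus $M_{j,i}$ is exact, and it accepts. The slot holds the marked cell of $(i_1,\dots,i_{j-1},i)$.

**Step 3: Every slot is active.** Otherwise, let $j$ be the largest level with a zero switch. By Step 1, $\xi_{j,i}=0$ for $i=i_j$. All slots of level $j+1$, if that level exists, are active. Hence $\Omega_{j+1}=1$, and by Step 2, $\tau_j$ is the marked cell $z$ of $(i_1,\dots,i_j)$.

A device in slot $(j,i)$ enters (8) through $H_{j,i}$, $\Gamma_{j-1}$ and $\Gamma_j$. The first is multiplied by $\xi_{j,i}=0$. The second, present only for $j>1$, is multiplied by $\Omega_j=0$. Therefore
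$$-\nabla_xE^\xi=\varsigma\,\frac{h_j}\Lambda\,(0,z,0).$$
By Lemmas 5(iii) and 4(c), both addresses are within $1/(2L)$ of $z$. By Lemma 4(b), both values have the correct signs. Hence $H_{j,i}=1$, which contradicts Lemma 5(i).

**Step 4: Count the bits.** By Steps 2 and 3, the matrix $V$ reveals the shares of all nodes of depth one, and hence the root address.

Suppose $\varepsilon\le N^{-3/2}J^{-9}$, and divide the data by $L$ to normalize it. By Lemma 1, a pair with gap at most $\varepsilon$ yields a $\delta$-equilibrium. Alice and Bob can both simulate the server and the clients that do not depend on the tables. They need only exchange the uploads of their own devices. By Lemma 3, the protocol uploads $\Omega(L^k)$ bits.

Write $J=L^{C_1}$, where $C_1$ does not depend on $k$. Given $\varepsilon$, take the largest power of two $L$ with $L^{3k/2+9C_1}\le1/\varepsilon$. For $k$ large in terms of $c$ and $\varepsilon$ small, we have $m,n\le L^{3C_1}\le\varepsilon^{-c}$, and the bound $\Omega(L^k)$ exceeds $\varepsilon^{-2/3+c}$. ∎

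## 4 A Matching Algorithm

Telescoping bounds the smallest gap by the initial suboptimality divided by $T$. We first spend $O(T)$ rounds making that suboptimality of order $T^{-1/2}$. The tool is a sampling lemma of the kind used for clustering coresets (see [10]).

**Lemma 6.** *Let $X\ge0$ with $\|X\|_F\le1$, and let $M\ge\max\{r,2\}$ be an integer. There is an $X'\ge0$ with between $r$ and $3M$ rows and $\|X'\|_F\le1$ such that*
$$|\sigma_X(V)-\sigma_{X'}(V)|\le Cr\sqrt{rn\log M/M}\qquad\text{for all }V\ge0,\ \|V\|_F\le1.$$

Below, $[\,\cdot\,]$ rounds each entry down to a multiple of $(rnT)^{-3}$.

> **Algorithm 1 (Sketched alternating minimization).**
>
> 1. Each client takes $X_p'$ from Lemma 6 with $M=rT$ and uploads $[X_p']$ over $3T$ rounds.
> 2. The server minimizes $\|V\|_F^2+\mu\|V\|_{2,1}-\frac2m\sum_p\sigma_{[X_p']}(V)$ over $V\ge0$, $\|V\|_F\le1$. It rounds the minimizer down to obtain $V^1$.
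> 3. For $s=1,\dots,T$:
>    - The server broadcasts $V^s$.
>    - Each client computes a best response $U_p^s$ and uploads $[Y_p^s]$.
>    - The server minimizes (3) over $V\ge0$, using these uploads. It records the decrease $\Delta_s$ relative to $V^s$, and rounds the minimizer down to obtain $V^{s+1}$.
> 4. The server announces an $s$ with the smallest $\Delta_s$. The output is $(U^s,V^s)$.

**Theorem 2.** *For every normalized instance, every $\mu\ge0$ and every $T\ge2$, Algorithm 1 uses at most $4T+1$ rounds with messages of $O(rn\log(rnT))$ bits, and returns a pair with*
$$\operatorname{Gap}\le Cr\sqrt{n\log(rT)}\;T^{-3/2}.$$

*Proof.* Let $\bar F(V)=\min_UF(U,V)$ and $\eta=r\sqrt{n\log(rT)/T}$. Since $\|\bar Y\|_F\le1$, all iterates and all minimizers of $\bar F$ lie in the unit ball. Rounding down does not increase the regularizer, and it changes the other terms by $O(T^{-2})$. Lemma 6 therefore gives $\bar F(V^1)-\min\bar F=O(\eta)$.

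The first bracket of (2) vanishes at $(U^s,V^s)$. Hence
$$\operatorname{Gap}(U^s,V^s)\le\Delta_s+O(T^{-2}),\qquad \bar F(V^{s+1})\le\bar F(V^s)-\Delta_s+O(T^{-2}).$$
Summing the second inequality gives $\min_s\Delta_s=O(\eta/T)$. ∎

**Theorem 3.** *Consider $T$-round protocols with messages of $\operatorname{poly}(m,n,r,\log T)$ bits. Call $\theta>0$ achievable if such protocols reach $\operatorname{Gap}\le\operatorname{poly}(m,n,r)\,T^{-\theta}$ with probability at least $2/3$, for every $T$, every normalized instance and every $\mu\ge0$. The supremum of the achievable exponents is $3/2$.*

*Proof.* Theorem 2 achieves every $\theta<3/2$. On the instances of Theorem 1, an achievable $\theta$ gives gap $\varepsilon$ with $\varepsilon^{-1/\theta-C'c}$ bits, where $C'$ does not depend on $c$. Letting $c\to0$ shows that $1/\theta\ge2/3$. ∎

**Remark 1.** The two proofs meet at the same scales. About $N$ bits locate the optimum to within $N^{-1/2}$, and $N$ further rounds bring the gap down to $N^{-3/2}$. The scales $h_1,\dots,h_k$ in (5) span this interval.

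## 5 Conclusion

For the block gap in federated sparse ONMF, the descent exponent $1$ can be raised to $3/2$ and no further, when constants may be polynomial in $m,n,r$. Three questions remain open. The first is the optimal exponent when $m$ and $n$ are fixed. The second is whether the factor $\sqrt n$ in Theorem 2 can be removed. The third is whether the rate $T^{-3/2}$ can be reached with efficient computation.

## References

[1] C. Ding, T. Li, W. Peng, H. Park. Orthogonal nonnegative matrix tri-factorizations for clustering. KDD, 2006.

[2] F. Pompili, N. Gillis, P.-A. Absil, F. Glineur. Two algorithms for orthogonal nonnegative matrix factorization with application to clustering. Neurocomputing 141, 2014.

[3] Y. Zhu, X. Xiu, Y. Xiong, W. Liu. An alternating minimization algorithm for federated sparse orthogonal nonnegative matrix factorization. arXiv:2610.21455, 2026.

[4] S. Wang, T.-H. Chang. Federated matrix factorization: algorithm design and application to data clustering. IEEE Trans. Signal Process. 70, 2022.

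[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[7] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019; arXiv:1804.02676.

[8] M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC, 2014.

[9] B. Manthey, N. Morawietz, J. van Rhijn, F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.

[10] V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.

[11] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput. 50, 2021; arXiv:1904.13056.

[12] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39, 1993.

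[13] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. IEEE Trans. Inf. Theory 39, 1993.

[14] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. AISTATS, 2014.

[15] M. Krentel. Structure in locally optimal solutions. FOCS, 1989.

## Appendix A. The proof of Lemma 2

(a) Put $c_t=\sup_{|u|\le R}(|\varphi_t'|+|\varphi_t''|)$ and $Q=\int c_t\theta_t\theta_t^\top d\nu$, so that $0\preceq Q\preceq BI$. Up to a constant,
$$\tfrac B2\|x\|^2-G(x)=\int\Big[\tfrac{c_t}2u^2-\varphi_t(u)\Big]_{u=\langle\theta_t,x\rangle}d\nu+\tfrac12x^\top(BI-Q)x.$$
After diagonalizing $BI-Q$, every term is a convex function $\varphi$ of one linear form. On $[-R,R]$,
$$\varphi(u)=\text{const}+\tfrac12\int_{-R}^R\varphi''(b)|u-b|\,db+\tfrac12\big(\varphi'(R)+\varphi'(-R)\big)u,$$
and $\pm u=|R\pm u|-R$. The whole function is therefore $\text{const}+Z\,\mathbb E|\langle\theta,x\rangle+b|$, with $\|\theta\|=1$, $|b|\le R$ and $Z=O(n'RB)$. By symmetrization and the Rademacher contraction inequality, an average of $M$ independent samples has expected uniform error $O(ZR/\sqrt M)$ on $\mathbb B_R$.

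(b) Let $g=\sum s_ia_i$. For $x'\in\mathbb B_R$ we have $\langle g,x'-x\rangle\le\Psi(x')-\Psi(x)+3\eta$. Take $x'-x$ of length $\sqrt{\eta/B}$ in the direction of $g-\nabla\Psi(x)$. ∎

## Appendix B. The proof of Lemma 3

Choose all shares independently and uniformly. Consider a deterministic algorithm that reads at most $Q$ whole cells. A node is *found* when its marked cell is read. A found node is *lucky* if it is a leaf, or if it had an unfound child at the moment it was found. A node $v$ of depth $j$ has $K_v=L^{k-j}$ cells and the same number of leaves below it. Call $K_v$ its weight.

Suppose $v$ and one of its children are both unfound. The child's share affects only the child's unread marked cell and the address of $v$. Given the history, that address is therefore uniform over the unread cells of $v$.

A query made when at most $K_v/2$ cells of $v$ have been read thus makes $v$ lucky with probability at most $2/K_v$. The nodes that receive more than $K_v/2$ queries have total weight at most $2Q$. Hence the lucky nodes have expected total weight at most $4Q$.

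If all nodes of depth one are found, then every leaf is at or below a lucky node, so the lucky weight is at least $N$. Otherwise, the root address is uniform given the history. The success probability is at most $(4Q+1)/N$. The randomized query complexity at error $1/2$ is therefore $\Omega(N)$.

We now use [11, Theorem 1.2] for the inner product on $b$ bits, whose discrepancy is at most $2^{-b/2}$. It states that every search problem $S$ on $n'$ bits with $b\ge C\log n'$ satisfies
$$R^{\rm cc}_{1/3}(S\circ\mathrm{IP}_b^{\,n'})=\Omega\Big(b\,\big(R^{\rm dt}_{1/3+2^{-b/16}}(S)-O(1)\big)\Big).$$
Here $R^{\rm cc}$ and $R^{\rm dt}$ are public-coin communication complexity and randomized query complexity at the indicated error. Apply this with $n'\le kN(q+1)$, accepting every answer on malformed tables. ∎

## Appendix C. The proof of Lemma 4

On the block, write $v_j=c_j\mathbf e+u_j$ with $u_j\perp\mathbf e$. There are two constructions. For small $h$, the first cluster is a single row that moves along the edges of a cube. For large $h$, the clusters are balanced and the table is encoded by a hinge sum.

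### C.1 The case $h\le N^{-1}J^{-1/2}$

Choose $K\ll K_1\ll K_2\ll J$. Set $\rho^2=K_1h$ and $(A_1,A_2)=(0,8)$.

Divide each edge of $[-1,1]^q$ into $K_2$ equal steps, and interpolate $\alpha$ linearly along it. Each division point $z$ gives $\zeta=(z,\alpha(z))$ and two vectors $p=\pm(\sqrt{W^2-\|\zeta\|^2},\zeta)$. Let $d$ be the number of these vectors, so that $N\le d\le2qK_2N$. The rows of $X$ are
$$d^{-1/2}\mathbf e+2\rho p.$$
Since $\lambda:=2\rho W\sqrt d\le1/L$, they are nonnegative and $\|X\|_F\le2$. Moreover,
$$\gamma,\delta\le\rho K/K_1=o(d^{-1/2}),\qquad 8-o(1)\le c_2\le10,\qquad\|u_2\|=o(1).$$

**The first column has one nonzero entry.** Suppose it has $s\ge2$. Then $\|y_1\|$ and $\|v_1\|$ are at most $(1+o(1))\sqrt{s/d}$, so this column earns at most $(1+o(1))s/d$. Moving $s-1$ of its rows to the second cluster raises $t_2$ by at least
$$(1-o(1))\frac{c_2(s-1)}{2d}\ge(2-o(1))\frac sd.$$
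The regret would exceed $1/d>\delta^2$.

**Proof of (a) and (b).** Let $p$ be the vector of the selected row. Then $u_1=2\rho p+\Phi+O(\delta)$. The vectors $p'$ sum to zero, so (4) gives
$$\Pi y_2=\frac1{t_2}\sum_{p'\ne p}2\rho p'\big(c_2d^{-1/2}+2\rho\langle p',u_2\rangle\big)+O(\delta)=O\big(\rho W/\sqrt d+\lambda^2\|u_2\|+\delta\big).$$
With (6), this yields $\|u_2\|=O(\rho K/K_1)$ and $x=p+O(K/K_1)$. Both (a) and (b) follow from the form of $p$.

**Proof of (c).** The hypothesis gives
$$\rho u_1=(2\rho^2+B)p+\varsigma\tfrac h\Lambda(0,z,0)+O(h/\Lambda^2).$$
Suppose the address of $p$ is not $z$. Then some adjacent $p'$ of the same sign is one step closer to $z$, with $\|p'-p\|\le L/K_2$. Exchange the rows $p$ and $p'$ between the clusters. Since $\|p'\|=\|p\|$, the first column gains
$$2\rho\langle p'-p,u_1\rangle\ge\frac{4h}{\Lambda K_2}-O\Big(\frac{K_1L^2h}{K_2^2}+\frac{Lh}{\Lambda^2K_2}\Big).$$
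The value $t_2$ changes by $O(d^{-1/2}\rho\|p'-p\|\|u_2\|)=O(KLh/(K_2\sqrt N))$. The regret is thus at least $h/(\Lambda K_2)>\delta^2$, a contradiction.

### C.2 The case $h>N^{-1}J^{-1/2}$

Let $A_1=A_2=A$ be a large absolute constant. Set $\beta=1/(\Lambda\sqrt N)$ and $\rho^2=\Lambda^2h/\beta$. Then
$$\rho^2\le\Lambda^3/J,\qquad\delta/\rho\le\beta/\sqrt J,\qquad Kh/\rho^2\le K/\sqrt N.\tag{9}$$

**Step 1: A function of small cost.** For $\zeta=(\zeta^{\rm ad},\zeta^{\rm val})\in\mathbb R^{D-1}$, put
$$\tilde\alpha(\zeta^{\rm ad})=\sum_{z\in\{\pm1\}^q}\alpha(z)e^{-L\|\zeta^{\rm ad}-z\|^2},\qquad G_0(\zeta)=\|\zeta^{\rm val}-\tilde\alpha(\zeta^{\rm ad})\|^2.$$
The vertices other than the nearest one contribute at most $Ne^{-L}$ to each entry. Thus $\|\tilde\alpha\|_\infty\le1$, and $\tilde\alpha$ is within $o(1)$ of $\alpha(z)$ when $\|\zeta^{\rm ad}-z\|_\infty\le2/L$. The derivative of $\tilde\alpha$ is bounded by $L^C$.

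Let $\omega\sim\mathcal N(0,2LI)$. For any coefficients $|c_z|\le1$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_zc_ze^{-L\|\cdot-z\|^2}\Big\|_{\mathcal F}^2\le\mathbb E(1+\|\omega\|)^4\sum_{z,z'}c_zc_{z'}e^{-L\|z-z'\|^2}\le L^CN.$$
The diagonal terms of $\tilde\alpha_l^2$ form a sum of the same kind, with $2L$ in place of $L$. The other terms have total norm at most $L^CN^2e^{-2L}\le1$. After smoothly truncating the factors $\zeta_l^{\rm val}$ and $(\zeta_l^{\rm val})^2$ outside $[-L,L]$, we find that $G_0$ has cost at most $L^C\sqrt N$ on $\mathbb B_L$.

Define
$$G=\beta G_0+\tfrac12(1-L^{-3})\|\operatorname{ex}(\zeta)\|^2,\qquad\Psi=W\sqrt{W^2+\|\zeta\|^2}-G.$$
On $\mathbb B_L$,
$$\Psi=\text{const}+(1-L^{-3})\sum_l\operatorname{hub}(\zeta_l)+\tfrac12L^{-3}\|\zeta\|^2-\Big[\beta G_0-\sum_{j\ge2}\tbinom{1/2}jW^{2-2j}\|\zeta\|^{2j}\Big].$$
For a uniform unit vector $\theta$, we have $\|\zeta\|^{2j}=C_j\mathbb E\langle\theta,\zeta\rangle^{2j}$, with $C_j\le D^j$ by Jensen's inequality. The bracket therefore has cost at most $L^C/\Lambda+L^C/W^2\le L^{-3}$.

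Apply Lemma 2(a), and approximate each $\operatorname{hub}$ by a Riemann sum. On $\mathbb B_L$, the function $\Psi$ is then within $\delta^2/\rho^2$ of a finite sum
$$W^2+c_0+\sum_i|\langle a_i,\zeta\rangle+b_i|,\qquad\sum\|a_i\|\le D,\quad|b_i|\le L\|a_i\|,\quad|c_0|\le L^2.$$

**Step 2: The rows.** Let $e_0$ be the first basis vector of $\mathbb R^D$. We choose vectors $p\in\mathbb R^D$ with weights $\nu$ in four groups.

- Each hinge gives a vector with $\nu p=(b_i/W,a_i)$. The weights are proportional to $\|\nu p\|$ and sum to $1/6$.
- One *heavy* vector has $\nu=2/3$ and $\nu p=(W-1+c_0/W)e_0$.
- The third group makes the second moment isotropic. Let $\Sigma\preceq2W^2I$ be the sum of $\nu pp^\top$ so far. Put $S=LW^2I-\Sigma$ and $\nu_*=\|S^{-1/2}e_0\|^2$. Extend $\theta_0=S^{-1/2}e_0/\sqrt{\nu_*}$ to an orthonormal basis $\theta_0,\dots,\theta_{D-1}$. Take the vectors $\nu_*^{-1/2}S^{1/2}(\theta_0\pm\sqrt{D-1}\,\theta_l)$, $l\ge1$, with equal weights summing to $\nu_*$.
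- The zero vector takes the remaining weight, so that the total is $1$.

The third group has $\sum\nu p=e_0$, $\sum\nu pp^\top=S$ and $\sum\nu\|p\|\le2\sqrt D$. Since $S=LW^2(I+O(1/L))$, each of its vectors has positive inner product with $(W,\zeta)$ for $\zeta\in\mathbb B_L$. Summing over all groups,
$$\sum\nu pp^\top=LW^2I,\qquad\Big|\sum\nu|\langle p,(W,\zeta)\rangle|-\Psi(\zeta)\Big|\le\delta^2/\rho^2\quad\text{on }\mathbb B_L.\tag{10}$$
Each vector gives a pair of rows $\sqrt{\nu/2}\,(\mathbf e\pm\sqrt2\rho p)$. Since $\|p\|\le L^2W^2$, we have $\sqrt2\rho\|p\|\le J^{-1/3}$. Thus $X\ge0$ and $\|X\|_F\le2$.

From now on, sums run over rows, written $\sqrt\nu(\mathbf e+a)$ with $\sum\nu=1$.

**Step 3: The two clusters are mirror images.** In this step, constants do not depend on $A$. We have $c_j=A+O(1)$ and $\|u_j\|\le1$. Put
$$\Delta=|c_1-c_2|+\|u_1+u_2\|,\qquad\tau=\frac\Delta A+\delta,\qquad\hat w=\frac12\Big(\frac{u_1}{c_1}-\frac{u_2}{c_2}\Big),\qquad\bar w=\frac12\Big(\frac{u_1}{c_1}+\frac{u_2}{c_2}\Big).$$
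Then $\tau=O(1/A)$ and $\|\bar w\|=O(\tau)$.

Take a partition $S_1,S_2$ containing the supports of the columns. Give a row the sign $s=1$ on $S_1$ and $s=-1$ on $S_2$, and the margin $\mathsf m=s\langle a,\hat w\rangle$. Define
$$q_j=\sum_{S_j}\nu(1+\langle a,\bar w\rangle+\mathsf m)^2,\qquad\Xi=\sum\nu(|\mathsf m|-\mathsf m).$$
Then $t_j=c_j\sqrt{q_j}$, and
$$(t_1+t_2)^2=(c_1^2+c_2^2)(q_1+q_2)-(c_1\sqrt{q_2}-c_2\sqrt{q_1})^2.$$

Compare this with a partition that splits every pair so that all margins are nonnegative. Its values satisfy $q_1^*+q_2^*\ge q_1+q_2+\Xi$ and $q_1^*-q_2^*=O(\tau)$. Since the regret is at most $\delta^2$,
$$A^2\Xi+(c_1\sqrt{q_2}-c_2\sqrt{q_1})^2=O(A^2\tau^2).$$
Hence $\Xi=O(\tau^2)$ and $q_1-q_2=O(\tau)$. In particular $q_j\ge1/4$, and (4) gives
$$y_j=q_1^{-1/2}\sum_{S_j}\nu(1+\mathsf m)(\mathbf e+a)+O(\tau).\tag{11}$$

The sums $\sum\nu a$, $\sum\nu|\mathsf m|a$, $\sum\nu s\mathsf m$ and $\sum\nu s\mathsf m|\mathsf m|$ all vanish, because they cancel within each pair. It follows that
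$$\sum\nu(1+\mathsf m)a=O(\Xi),\qquad\sum\nu s(1+\mathsf m)=\sum\nu s=q_1-q_2+O(\Xi+\tau)=O(\tau).$$
By (11) and (6), $\Delta=O(\tau)=O(\Delta/A+\delta)$. For large $A$ we conclude that
$$\Delta=O(\delta),\qquad\Xi=O(\delta^2),\qquad\sum\nu s=O(\delta).$$
The last estimate forces the heavy pair, of weight $2/3$, to be split.

**Step 4: The equation for the state.** Put $g=(g_0,\tilde g)=(\sqrt2\rho)^{-1}\sum\nu sa$ and $\kappa=\sqrt{2q_1}=1+O(J^{-1/3})$. By (6), (10) and (11),
$$x=\frac\Phi\rho+\frac{g+\sqrt2\rho LW^2\hat w}\kappa+O(\delta/\rho),\qquad\rho x=c_1\hat w+O(\delta).\tag{12}$$
Since the heavy pair is split, $|g_0|=W+O(L)$ and $\|\tilde g\|\le3D$. Together with (9), this gives $x=g+O(1/W)$, which proves (a).

Multiply $x,g,\hat w,\Phi$ and the signs by $\varsigma$, so that we may assume $\varsigma=1$. Then $\hat w$ is a positive multiple, of order $\rho$, of a vector $(W,\zeta)$ with
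$$\zeta=(x^{\rm ad},x^{\rm val})+O(L^2/W),\qquad\|\zeta\|\le4D.$$
In the hinge sum (10), the signs have slack $O(\Xi/\rho^2)=O(\delta^2/\rho^2)$ at $\zeta$. The gradient of $\Psi$ is $2$-Lipschitz on $\mathbb B_L$. Lemma 2(b) and the slack bound give
$$\tilde g=\nabla\Psi(\zeta)+O(\delta/\rho),\qquad Wg_0=\Psi(\zeta)-\langle\tilde g,\zeta\rangle+O(\delta^2/\rho^2).$$

Now let $\rho\Phi=Bx+f$ with $f=(f_0,\tilde f)$. By (12), $g+\kappa f/\rho^2$ is within $O(\delta/\rho)$ of the line through $(W,\zeta)$. Apply the map $(a_0,\tilde a)\mapsto\tilde a-a_0\zeta/W$, which vanishes on that line. The contribution of $W\sqrt{W^2+\|\zeta\|^2}$ cancels exactly, leaving
$$\nabla G-\frac{G-\langle\nabla G,\zeta\rangle}{W^2}\,\zeta=\frac\kappa{\rho^2}\Big(\tilde f-\frac{f_0\zeta}W\Big)+O(\delta/\rho).$$
The right side is $O(\beta/\Lambda)$. The second term on the left has norm at most $L^C(\beta+\|\operatorname{ex}(\zeta)\|)/W^2$. Hence $\|\operatorname{ex}(\zeta)\|\le L^C\beta$, and
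$$\beta\nabla G_0(\zeta)+(1-L^{-3})\operatorname{ex}(\zeta)=\kappa\tilde f/\rho^2+O(\beta/\Lambda^4).\tag{13}$$

In each value coordinate, the two terms on the left of (13) cannot have opposite signs, because $\|\tilde\alpha\|_\infty\le1$. Therefore
$$\|\zeta^{\rm val}-\tilde\alpha(\zeta^{\rm ad})\|\le\frac{\|f^{\rm val}\|}{\Lambda^2h}+O(\Lambda^{-4}).$$
This is $O(1/\Lambda)$, which proves (b).

Under the hypothesis of (c), it is $O(\Lambda^{-4})$. The address part of (13) then reads
$$(1-L^{-3})\operatorname{ex}(\zeta^{\rm ad})=\kappa\beta z/\Lambda^3+O(L^C\beta/\Lambda^4).$$
Each $\operatorname{ex}(\zeta_l^{\rm ad})$ is thus nonzero, has the sign of $z_l$, and is at most $\beta$ in absolute value. This proves (c). ∎

## Appendix D. The proof of Lemma 5

**Step 1: Auxiliary variables.** On the region given by Lemma 4(a), the tests and the guide of level $j$ are affine functions of the gates of a network. The network has absolute constant depth and at most $L^C$ gates, and its inputs have levels at most $j+1$. Gate $t$ applies a function $\chi_t:\mathbb R\to[-\frac12,\frac12]$ to an affine form in the inputs and earlier gates. All weights, and the first five derivatives of each $\chi_t$, are bounded by $L^C$. To obtain this form, compute products from $4ab=(a+b)^2-(a-b)^2$ with truncated squares. The large coordinate $x_0$ enters only through $\operatorname{sg}(x_0)$.

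Give each gate a variable $g_t$ of level $j$. Its defect is $\Delta_t=g_t-\chi_t(\cdot)$, where $\chi_t$ is evaluated on the inputs and the earlier gate variables. Let $\widehat H_{j,i}$ and $\widehat\Gamma_j$ be the outputs, viewed as affine functions of the gate variables. Put
$$\ell_{j,i}=2-\pi_{j,i}-4\widehat H_{j,i},\qquad G_j=\tfrac12\sum_i(\pi_{j,i}+\ell_{j,i})-\widehat\Gamma_j/\Lambda+W\sum_t\Delta_t^2.$$
Each $\Delta_t^2$ is a $C^5$ function of two linear forms. After a smooth cutoff, its two-dimensional Fourier transform is at most $W^C(1+\|\omega\|)^{-5}$. Thus $G_j$ has cost at most $B_0=W^C$ on $\mathbb B_{W^2}$.

**Step 2: Hinges.** Let $x_{\le j+1}$ collect all variables of levels at most $j+1$. Put $B_j=B_0\sum_{l\ge\max\{1,j-1\}}h_l$, so that $B_j\le Kh_j$. For each level $j$, take the following families of hinges:

1. a sum within $h_j/J$ of $h_j\big(\frac{B_0}2\|x_{\le j+1}\|^2-G_j\big)+\text{const}$, from Lemma 2(a);
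2. for each $i$, the single hinge $\frac{h_j}2|\ell_{j,i}|$;
3. for each flag or gate variable $u$ of level $j$, a Riemann sum within $h_j/J$ of $(K^2h_j-B_j)\operatorname{hub}(u)$.

There are at most $J^3/2$ hinges in all. Those of the first two types have total slope at most $Kh_j/L$ on the variables of level $j$. Each family of level $j$ has $\sum|b_i|\le K^2h_j$, and the total over all families is at most $1/J$.

**Step 3: Clients.** Let $w=(v_1-v_2)/2$. Each flag or gate variable $u$ of level $j$ gets its own sample, on which $w=K\sqrt{h_j}\,u$. One further sample, with coordinate $w_*$, carries the biases.

An *anchor* client has two rows. The first equals $2$ on the bias sample and $A_1\mathbf e$ on each device block. The second equals $A_2\mathbf e$ on each device block. All other entries are zero.

Each hinge $|\langle a,x\rangle+b|$ becomes a client with rows $\bar a\pm a'$, as in Example 1. The vector $a'$ is obtained by dividing each entry of $a$ by the scale of its variable and placing $b$ on the bias sample. We take $\bar a=L\|a'_{\rm block}\|\mathbf e$ on each device block and $\bar a=|a'|$ elsewhere. All rows are nonnegative, and the stated bounds on $m$, $n$ and $\|X_p\|_F$ hold.

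**Step 4: Equilibrium equations.** Consider a $\delta$-equilibrium. After exchanging the two clusters at all clients if necessary, the anchor uses the identity. Then $|w_*-1|\le2/J$, so the sign of $w_*$ tells the server whether to exchange the rows.

Each device satisfies (6) with $\rho\Phi=\sum s\,a_{\rm block}$ and $\gamma=(L/\rho)\sum\|a_{\rm block}\|\le Kh_j/\rho$. Thus Lemma 4(a) applies. Each flag or gate variable satisfies
$$K^2h_ju=\sum s\,a_u+O(K\sqrt{h_j}\,\delta),$$
so $|u|\le1.1$. The vector of all variables therefore lies in $\mathbb B_{W^2-1}$.

By Example 1 and the bound on $w_*$, each family of level $j$ has slack at most $\delta^2+4K^2h_j/J$. For the second type, this forces $s_{j,i}=\operatorname{sign}\ell_{j,i}$ whenever $|\ell_{j,i}|\ge\frac12$. For the other two types, Lemma 2(b) gives the gradient with error $O(K^2h_j/\sqrt J)$.

Set $\xi_{j,i}=(1-s_{j,i})/2$ and $\widehat E=\sum_jh_j\big(G_j-\frac12\sum_is_{j,i}\ell_{j,i}\big)$. For variables and devices of level $j$ we obtain
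$$(K^2h_j-B_j)\operatorname{ex}(u)+\partial_u\widehat E=O(h_j/K),\qquad\rho\Phi=B_jx-\nabla_x\widehat E+O(h_j/K).\tag{14}$$

**Step 5: Eliminating the gate variables.** Put $\lambda_t=-2W\Delta_t$. For a gate of level $j$,
$$\partial_{g_t}\widehat E/h_j=-\lambda_t+c_t+\sum_{t'}\lambda_{t'}\,\partial_{g_t}\chi_{t'},$$
where $t'$ runs over later gates and $|c_t|\le L^C$ is the coefficient of $g_t$ in the affine part.

Since $|\chi_t|\le\frac12$, the excess $\operatorname{ex}(g_t)$ is zero or has the sign of $\Delta_t$. Backward induction through the constant number of layers in (14) gives $|\lambda_t|\le L^C$. Hence $|\Delta_t|\le L^C/W$ and $\operatorname{ex}(g_t)=0$. Forward induction then shows that every $g_t$ is within $L^C/W$ of its true gate value.

Equation (14) now reads
$$\lambda_t=c_t+\sum_{t'}\lambda_{t'}\,\partial_{g_t}\chi_{t'}+O(1/K),$$
which is the chain-rule recursion for the level-$j$ term of (8). The derivatives of the level-$j$ terms of $\widehat E$ and $E^\xi$ with respect to the inputs therefore differ by at most $L^Ch_j/W$.

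An input of level $j$ occurs only in terms of levels at least $j-1$. For flags and devices, (14) thus holds with $E^\xi$ in place of $\widehat E$ and error at most $h_j/\Lambda^2$. This proves (ii). It also proves (iii), since $\|\nabla_xE^\xi\|\le L^Ch_j$.

Finally, $H_{j,i}=1$ gives $\ell_{j,i}<-\frac12$, and $H_{j,i}=0$ gives $\ell_{j,i}>\frac12$. This proves (i). ∎

## Appendix E. The proof of Lemma 6

If $X$ has at most $3M$ rows, take $X'=X$. Otherwise keep its $2M$ longest rows and call the others *light*. The light rows, and at least $M\ge r$ of the kept rows, have squared norm at most $1/M$.

Round the direction of each light row to an $M^{-1/2}$-net of the nonnegative unit sphere, of size $M^{O(n)}$. This changes $\sigma_X$ by at most $M^{-1/2}$. Let $\omega\le1$ be the total squared norm of the light rows. Draw $M$ of them independently, with probabilities proportional to their squared norms, and rescale each to squared norm $\omega/M$. (If $\omega=0$, use zero rows.) These rows and the kept rows form $X'$.

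Fix $V$ and define the polytope
$$\mathcal P_X=\sum_{x\text{ light}}\operatorname{conv}\{0,\langle x,v_1\rangle^2e_1,\dots,\langle x,v_r\rangle^2e_r\}\subset\mathbb R^r.$$
Define $\mathcal P_{X'}$ in the same way from the sampled rows. Let $\bar\sigma_X(V)$ be the maximum of $\sum_j(\|X_{S_j}v_j\|^2+q_j)^{1/2}$ over $q\in\mathcal P_X$ and over disjoint, possibly empty, sets $S_j$ of kept rows.

By the Shapley–Folkman lemma, every $q\in\mathcal P_X$ is attained with at most $r$ rows assigned fractionally. Discard those rows, and move one short kept row into each cluster. This shows
$$\sigma_X\le\bar\sigma_X\le\sigma_X+r\sqrt{2r/M}.$$
The same holds for $X'$.

Each vertex of either polytope is exposed by a generic $\lambda\in\mathbb R^r$. It arises from the rule that sends a row to the index maximizing $\lambda_j\langle x,v_j\rangle^2$, or discards the row if this maximum is not positive. The rule depends only on the row's direction. Counting the cells of a hyperplane arrangement in $\mathbb R^r$ gives $M^{O(rn)}$ rules.

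Fix a rule and an index $j$. The coordinate $q_j'$ for $X'$ is a sum of $M$ independent variables in $[0,1/M]$, and its mean is the coordinate $q_j$ for $X$. Bernstein's inequality gives
$$\Big|\sqrt{q_j'}-\sqrt{q_j}\Big|\le C\sqrt{t/M}$$
with probability at least $1-2e^{-t}$. Take $t=Crn\log M$, and a union bound over all rules, all indices and an $M^{-1/2}$-net of matrices $V$.

The function $(\sqrt a-\sqrt b)^2$ is jointly convex, and it does not increase when the same nonnegative number is added to $a$ and $b$. The estimate therefore passes to convex combinations and survives adding the kept rows. Thus $|\bar\sigma_X-\bar\sigma_{X'}|\le Cr\sqrt{t/M}$ on the net. Both $\sigma_X$ and $\sigma_{X'}$ are $1$-Lipschitz in $V$, which extends the bound to all $V$. ∎
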